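# Peer Prediction with Twins: Polynomial-Time Learning of Dawid-Skene Crowds without Rank or Separation Conditions

Claude

*Autonomous unpublished manuscript*

Peer prediction with heterogeneous agents requires learning how the agents' signals are related. Agarwal et al. [2020] do this by clustering agents and fitting a Dawid-Skene model, under rank, separation, and diagonal-dominance conditions. We show that these conditions can be dropped, and that clusters of size two are enough. If every agent has a *twin*, an unidentified agent with the same confusion matrix, then the joint distribution of all signals can be learned in total variation in time polynomial in the numbers of agents, signals, and latent values, and in the inverse accuracy. A constant number of agents may lack a twin. For such crowds, and for strategies that are uniform across tasks, we obtain a polynomial-time mechanism that scores each agent against the whole crowd. Its truthful reward is within ε of the best possible for a bonus-penalty score, and no coordinated misreport gains more than ε. Under the usual hardness hypothesis for sparse noisy parity, polynomial time is impossible if the number of agents without a twin is unbounded, or if twins are only loosely similar.

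CCS Concepts: • **Theory of computation** → **Algorithmic mechanism design**; **Machine learning theory**

Additional Key Words and Phrases: Peer prediction, Dawid-Skene model, mixtures of product distributions

## 1 INTRODUCTION

Peer prediction rewards a report that cannot be verified by comparing it with the reports of other agents. When agents differ in skill, or in how they use the reporting scale, the designer must first learn what each report says about the others. The standard model of such differences is due to Dawid and Skene [1979]. Each task has a latent value, and each agent observes it through her own confusion matrix.

Agarwal et al. [2020] brought this model into peer prediction, along with the idea that agents fall into clusters of similar types. They recover well-separated clusters and learn the clusters' confusion matrices by tensor decomposition. This step needs nonsingular cross-moments and a dominant diagonal in each matrix. Their motivating examples show how restrictive this is. A grader who uses only the two extreme grades violates the first condition, and a grader who reverses the scale violates the second. Their model-free variant avoids the two conditions, but it learns only pairwise statistics, which can miss an informed agent entirely.

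Some assumption is needed. A Dawid-Skene model with $k$ latent values is an arbitrary mixture of $k$ product distributions, and such mixtures can encode sparse noisy parity. We ask whether cluster structure *by itself* removes this obstacle. It does, even when the clusters are pairs and the number of types is half the number of agents.

**Our contributions:** Consider $\ell$ agents, $n$ signals, and at most $k$ latent values. Suppose that all but at most $u$ agents share their confusion matrix with some other agent. The designer knows $k$ and $u$, but not who shares with whom.

1. *Learning* (Theorem 2.3). The joint signal distribution can be learned to $L_1$ error $\varepsilon$ from $\mathrm{poly}(\ell,k,n^{u+1},1/\varepsilon)$ tasks, in time $\ell^u$ times such a polynomial. The prior and the confusion matrices are otherwise arbitrary.
2. *Incentives* (Theorem 3.1). With the same resources, a minimal mechanism pays each truthful agent within $\varepsilon$ of the most that any bonus-penalty score with values in $[0,1]$ can pay. No profile of task-uniform strategies gains more than $\varepsilon$.
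3. *Inference* (Theorem 5.1). The learned model groups tasks by latent value whenever distinct values are logarithmically separated in squared Hellinger distance, summed over the crowd.
4. *Limits* (Theorem 5.3). Under the sparse parity hypothesis, the exponent of $\ell$ must grow linearly with $u$, and twins must agree up to an inverse polynomial.

The twin assumption does not make the problem easy. The case $u=0$ already contains density estimation for mixtures of identity-covariance Gaussians with polynomially bounded means (Corollary 5.2).

Our polynomials have high degree, and every agent performs every task. The algorithm learns the signal distribution. It does not learn the confusion matrices, which need not be identifiable.

### 1.1 Related Work

Our payment rule is the Correlated Agreement (CA) rule of Shnayder et al. [2016], with the rest of the crowd acting as one peer. Its incentive analysis follows Agarwal et al. [2020]. Schoenebeck and Yu [2021] give a general reduction from peer prediction to learning. Kong [2020] obtains exact truthfulness with $2n$ tasks, with positive rewards when pairwise distributions have full rank, and Kong [2026] proves limits on exact finite-task mechanisms. What is new here is the learning algorithm.

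For arbitrary mixtures of binary product distributions, Feldman et al. [2008] obtain running time $(\ell/\varepsilon)^{O(k^3)}$, and Chen and Moitra [2019] reduce the exponent to $O(k^2)$. Faster methods assume rank, incoherence, or separation conditions [Jain and Oh 2014; Schramm and Weitz 2015; Zhang et al. 2016]. Identifying the parameters can take exponentially many samples in $k$ [Gordon et al. 2024]. Vandermeulen and Scott [2019] study identifiability from repeated observations of one component. We know of no published algorithm that is polynomial in $k$ under the twin assumption alone.

Several ingredients of our proof have precedents. Correlated pairs of examples make DNF formulas learnable [Bshouty et al. 2005]. Lemma 4.7 combines the tensor-train decomposition [Oseledets 2011] with the implicit moment method of Liu and Li [2022] and Diakonikolas and Kane [2024]. Gatmiry et al. [2024] alternate between fitting a Gaussian mixture and extracting warm starts from it. Bakshi et al. [2025] maintain a cover of product states while adding coordinates. Chen and Moitra [2019] use barycentric spanners for mixtures, and Liu and Moitra [2025] use them for low-rank models with conditional queries. Our main step is to combine a spanner (Lemma 4.8) with a change of measure (Lemma 4.9), so that neither the error nor the number of warm starts grows from round to round.

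## 2 MODEL

There are agents $[\ell]$ and signals $[n]$, with $n\ge2$. Tasks are independent. Each has a latent value $Z\in[k]$ drawn from a prior $\pi$. Given $Z=a$, signals are independent, and the signal of agent $p$ has distribution $C^p_a$, the $a$th row of her confusion matrix $C^p$. The joint signal distribution is

$$D=\sum_{a}\pi_a C_a,\qquad C_a=\bigotimes_{p\in[\ell]}C^p_a .$$

*Definition 2.1.* Distinct agents $p,p'$ are *twins* if $C^p=C^{p'}$. An agent with no twin is a *singleton*.

### 2.1 Payments and Informed Truthfulness

A *strategy* is a stochastic matrix from signals to reports. We assume that an agent applies the same matrix independently on every task. A strategy is *uninformed* if its rows are equal. A mechanism is *$\varepsilon$-informed truthful* if two conditions hold for each agent. Her expected payment at the truthful profile is at least her payment at any other profile minus $\varepsilon$, and it strictly exceeds her payment at any profile in which she is uninformed.

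Let $D_p$ and $D_{-p}$ be the marginals of agent $p$ and of the other agents. Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Define

$$\Delta_p=D-D_p\otimes D_{-p},\qquad v_p=\sum_x\Delta_p(x)^+ .$$

Then $v_p>0$ exactly when the signal of $p$ is not independent of the others. A *bonus-penalty score* $S:[n]^\ell\to[0,1]$ pays agent $p$

$$S(r_p,r_{-p})-S(r_p,r'_{-p}),\tag{1}$$

where $r$ and $r'$ are the reports on two tasks. Under truthful reporting this has expectation $\sum_x\Delta_p(x)S(x)$, so $v_p$ is the largest reward that such a score can offer.

*Example 2.2.* Let $Z$ consist of two fair bits. Two agents see the first bit, two see the second, and a fifth sees their sum modulo two. Every confusion matrix has rank two, while $k=4$. The fifth agent is independent of each single peer, so pairwise CA pays her zero. However, $v_5=1/2$.

### 2.2 Learning

For $f:[n]^m\to\mathbb R$, write $f(x_{\le i})=\sum_{x_{>i}}f(x)$. We call $f$ *tractable* if we have a polynomial-time procedure for these prefix sums, in a specified order of the coordinates. A tractable distribution can be evaluated and sampled. Conditional distributions at prefixes of probability zero are taken to be uniform.

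We count real arithmetic operations, and treat symmetric eigendecomposition and linear programming as polynomial-time primitives. An unmarked vector norm is Euclidean.

**Theorem 2.3.** *There is an algorithm that, given $k$, $u$, and $\varepsilon\in(0,1)$, uses the signals on $T=\mathrm{poly}(\ell,k,n^{u+1},1/\varepsilon)$ tasks, runs in time $\ell^u\,\mathrm{poly}(\ell,k,n^{u+1},1/\varepsilon)$, and outputs a tractable distribution $\hat D$. If the crowd has at most $k$ latent values and at most $u$ singletons, then $\mathrm E\|\hat D-D\|_1\le\varepsilon$.*

We prove this in Section 4.

## 3 CORRELATED AGREEMENT WITH THE CROWD

**ALGORITHM 1:** Mechanism Crowd-CA

1. Assign every agent the same $T\ge4n/\varepsilon^2$ learning tasks and two scoring tasks.
2. From the learning reports, compute $\hat D$ by Theorem 2.3 with accuracy $\varepsilon/4$. Let $\mu_p$ be the empirical distribution of the learning reports of $p$.
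3. Set $\hat\Delta_p=\hat D-\mu_p\otimes\hat D_{-p}$ and $S_p=\mathbf 1[\hat\Delta_p>0]$.
4. Pay each agent $p$ by Equation (1) with score $S_p$.

Computing a score takes $n$ evaluations of $\hat D$.

### 3.1 Analysis of Crowd-CA

**Theorem 3.1.** *Under the assumptions of Theorem 2.3, the expected payment to agent $p$ is at most $v_p$ at every strategy profile, at least $v_p-\varepsilon$ at the truthful profile, and zero if $p$ is uninformed. In particular, Crowd-CA is $\varepsilon$-informed truthful if $\min_pv_p>\varepsilon$.*

*Proof.* Condition on the learning reports. Let $\tilde S(x)\in[0,1]$ be the expected score of the reports when the signals are $x$. The expected payment is $\sum_x\Delta_p(x)\tilde S(x)\le v_p$. If $p$ is uninformed, then $\tilde S$ does not depend on $x_p$. The payment is then zero, because $\sum_{x_p}\Delta_p(x)=0$.

At the truthful profile, the shortfall from $v_p$ is the sum of $|\Delta_p(x)|$ over the points where $S_p(x)\ne\mathbf 1[\Delta_p(x)>0]$. It is at most

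$$\|\hat\Delta_p-\Delta_p\|_1\le2\|\hat D-D\|_1+\|\mu_p-D_p\|_1,$$

whose expectation is at most $\varepsilon/2+\sqrt{n/T}\le\varepsilon$. □

A fixed panel gives a total number of reports that is linear in $\ell$, with no twin assumption outside the panel.

**Corollary 3.2.** *Suppose that the designer knows a set $W$ of agents, each of whom has a twin in $W$. Then the guarantees of Theorem 3.1 can be achieved for all agents, with $v_p$ computed within $W\cup\{p\}$, using $\mathrm{poly}(|W|,k,n,1/\varepsilon)$ tasks and time per agent.*

*Proof.* Compute the payment of $p$ by running Algorithm 1 on $W\cup\{p\}$ with $u=1$. □

## 4 LEARNING THE SIGNAL DISTRIBUTION

We first pair the agents, which gives two conditionally independent copies of one signal vector. From these copies we learn at most $k$ distributions whose span nearly contains every component of non-negligible weight. We then fit $D$ by a linear program.

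### 4.1 Pairing

Suppose that the set $U$ of singletons is known. For distinct $p,p'\notin U$, estimate the probability $A_{pp'}$ that their signals agree. Solve an assignment problem to find a permutation $\sigma$ of $[\ell]\setminus U$, without fixed points, that maximizes the estimate of $\sum_pA_{p\sigma(p)}$.

Cut each cycle of $\sigma$ into consecutive groups of two, with one group of three if the cycle is odd. Let $D^\circ$ be the model in which every member of a group is given the confusion matrix of its first member.

**Lemma 4.1.** *If all the estimates have error at most $\kappa$, then $\|D-D^\circ\|_1\le4\ell\sqrt{n\ell\kappa}$.*

*Proof.* Let $\langle C,C'\rangle_\pi=\sum_a\pi_a\langle C_a,C'_a\rangle$ for $k\times n$ matrices with rows $C_a,C'_a$. Then $A_{pp'}=\langle C^p,C^{p'}\rangle_\pi$, and so

$$\sum_pA_{p\sigma(p)}=\sum_p\|C^p\|_\pi^2-\frac12\sum_p\|C^p-C^{\sigma(p)}\|_\pi^2 .$$

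The last sum is zero for a permutation that cycles through each class of twins. The chosen $\sigma$ is within $2\ell\kappa$ of optimal, so $\|C^p-C^{\sigma(p)}\|_\pi\le2\sqrt{\ell\kappa}$ for each $p$.

Each agent is at most two steps from the first member of her group. By Cauchy-Schwarz, replacing her matrix changes the joint distribution by at most $4\sqrt{n\ell\kappa}$ in $L_1$. Sum over the agents. □

We need not identify the true twins, so no separation between types is required. Until Section 4.4, we assume access to samples

$$(X,X')\sim\sum_a\pi_a\,R_a\otimes R_a,\tag{2}$$

where each $R_a=\bigotimes_{i\le m}R_{a,i}$ is a product distribution on $[n]^m$. Fix $\theta\in(0,1/k]$ and call $a$ *heavy* if $\pi_a\ge\theta$. Write $\mathrm E_a$ for expectation under $R_a$. Every subroutine uses fresh samples.

### 4.2 Three Tools

The first lemma is the only place where the second copy $X'$ is used.

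**Lemma 4.2.** *Let $\psi:[n]^m\to\mathbb R^d$ satisfy $\|\psi\|\le B$ everywhere. From $\lceil4B^4/(\delta\theta^2\tau^4)\rceil$ samples, we can compute a subspace $V$ of dimension $\min(k,d)$ such that, with probability at least $1-\delta$, every heavy $a$ has $\mathrm{dist}(\mathrm E_a\psi,V)\le\tau$.*

*Proof.* We may assume $d>k$. The matrix

$$G=\mathrm E\,\psi(X)\psi(X')^\top=\sum_a\pi_a(\mathrm E_a\psi)(\mathrm E_a\psi)^\top$$

is positive semidefinite and has rank at most $k$. Its symmetrized empirical estimate $\hat G$ from $t$ samples satisfies $\mathrm E\|\hat G-G\|_F^2\le B^4/t$. By Markov's inequality, $\|\hat G-G\|_F\le\theta\tau^2/2$ with probability at least $1-\delta$.

Let $V$ be spanned by the top $k$ eigenvectors of $\hat G$. For a unit vector $z\perp V$, Weyl's inequality gives $z^\top\hat Gz\le\theta\tau^2/2$. Hence $\theta\langle z,\mathrm E_a\psi\rangle^2\le z^\top Gz\le\theta\tau^2$. □

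The second lemma turns a signed function into a distribution. For tractable $f$, let $f^\sharp$ be the distribution in which $f^\sharp(x_i\mid x_{<i})$ is proportional to $f(x_{\le i})^+$, or is uniform if these all vanish. It is also tractable.

**Lemma 4.3.** *For every distribution $P$ on $[n]^m$, $\|f^\sharp-P\|_1\le2m\|f-P\|_1$.*

*Proof.* Replacing one conditional distribution at a time gives

$$\|f^\sharp-P\|_1\le\sum_i\sum_{x_{<i}}P(x_{<i})\,\big\|f^\sharp(\cdot\mid x_{<i})-P(\cdot\mid x_{<i})\big\|_1 .$$

For nonzero nonnegative vectors $s,t$, we have $\big\|s-\|s\|_1t/\|t\|_1\big\|_1\le2\|s-t\|_1$. So each summand is at most $2\|P(x_{<i},\cdot)-f(x_{<i},\cdot)^+\|_1$. This bound also holds when either vector is zero. For each $i$, these bounds sum to at most $2\|P-f\|_1$. □

The third lemma lets us compute in the span of known functions. A *dictionary* is an efficiently computable map $F:[n]^m\to\mathbb R^d$, together with a tractable distribution $w$ such that $\|F(x)\|_1\le d\,w(x)$. Put $b=F/w$, with $b=0$ where $w=0$, and define

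$$f_y=\langle y,F\rangle,\qquad H=\mathrm E_w[bb^\top].$$

Given draws from $w$, let $\hat H$ be the empirical mean of $bb^\top$, and let $\mathrm{neg}(y)$ be the empirical mean of $\langle y,b\rangle^-$.

**Lemma 4.4.** *For any dictionary:*

(a) *$\|Hy-\mathrm E_Pb\|\le d\,\|f_y-P\|_1$ for every distribution $P$.*

(b) *$\|f_y\|_1^2\le\|y\|\,\|Hy\|$.*

(c) *With $\mathrm{poly}(d,\Lambda,1/\eta,1/\delta)$ draws from $w$, with probability at least $1-\delta$, all $y\in[-\Lambda,\Lambda]^d$ satisfy $\|(\hat H-H)y\|\le\eta$ and $\big|\mathrm{neg}(y)-\|f_y^-\|_1\big|\le\eta$.*

*Proof.* Part (a) follows from $Hy=\sum_xf_y(x)b(x)$ and $\|b\|\le d$. For (b), we have $\|f_y\|_1=\mathrm E_w|\langle y,b\rangle|\le(y^\top Hy)^{1/2}$.

The first claim of (c) follows from Hoeffding's inequality for the entries of $\hat H$. For the second, $\langle y,b\rangle^-$ has mean $\|f_y^-\|_1$, lies in $[0,d\Lambda]$, and is $d$-Lipschitz in $\|y\|_\infty$. Apply Hoeffding's inequality with deviation $\eta/2$ on a grid of spacing $\eta/(4d)$. The logarithm of the grid size is polynomial, so a union bound finishes the proof. □

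### 4.3 Learning a Basis

*Definition 4.5.* A *$\zeta$-basis* is a list of at most $k$ tractable distributions $q_j$ such that every heavy $a$ has coefficients $\alpha_{aj}\in[-2,2]$ with $\|R_a-\sum_j\alpha_{aj}q_j\|_1\le\zeta$.

**Theorem 4.6.** *For $\zeta,\delta\in(0,1)$, a $\zeta$-basis can be computed from samples of (2), with probability at least $1-\delta$, in time $\mathrm{poly}(m,n,k,1/\theta,1/\zeta,1/\delta)$.*

We add one coordinate at a time. Extending the previous basis directly could multiply its error in every round. We therefore use that basis only to find coarse approximations to the components, and then rebuild an accurate basis from fresh data.

A *reference* is a strictly positive product distribution $Q$. We measure its quality by

$$\Gamma(R,Q)=\sum_xR(x)^3/Q(x)^2 .$$

By Jensen's inequality, $\Gamma\ge1$. For product distributions, $\Gamma$ is multiplicative over coordinates, so dropping coordinates cannot increase it. A list of references is a *$\Lambda$-cover* if every heavy $a$ has $\Gamma(R_a,Q)\le\Lambda$ for some $Q$ in the list.

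We need three lemmas. The first two turn a cover into a basis, and the third turns a basis into a cover.

**Lemma 4.7.** *Given a reference $Q$, in time $\mathrm{poly}(m,n,k,\Lambda,1/\theta,1/\eta,1/\delta)$ we can compute a vector $\phi$ of at most $k$ orthonormal functions in $L^2(Q)$, with all $Q\phi_j$ and $Q\phi_j^2$ tractable. With probability at least $1-\delta$, every heavy $a$ with $\Gamma(R_a,Q)\le\Lambda$ has a vector $c_a$ such that $\|c_a\|\le\Lambda^{1/4}$ and $\|R_a-Q\langle c_a,\phi\rangle\|_1\le\eta$.*

*Proof.* Set $\tau=\eta/(2\sqrt m\,\Lambda^{1/4})$ and $B=\Lambda(kn)^2/\tau^3$. Start with $\phi^0=1$. Given $\phi^{i-1}$, define

$$\psi^i(x_{\le i})=\phi^{i-1}(x_{<i})\otimes e_{x_i}\big/\sqrt{Q_i(x_i)},$$

where $e_1,\dots,e_n$ is the standard basis. The at most $kn$ entries of $\psi^i$ are orthonormal in $L^2(Q)$. Apply Lemma 4.2 to $\psi^i\mathbf 1[\|\psi^i\|\le B]$, with accuracy $\tau$ and failure probability $\delta/m$. Let the columns of $O_i$ be an orthonormal basis of the resulting subspace $V_i$, and set $\phi^i=O_i^\top\psi^i$. Output $\phi=\phi^m$.

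By construction, $Q(x)\phi(x)$ is a product of $m$ matrices, the $i$th depending only on $x_i$. The same holds for $Q(x)\,\phi(x)\otimes\phi(x)$, with matrices of size at most $k^2$. Prefix sums are computed by summing each later matrix over its signal. This proves tractability.

Fix $a$ as in the statement, and let $g_i=\prod_{j\le i}R_{a,j}/Q_j$. Then $\mathrm E_Qg_i^3\le\Lambda$ and $\mathrm E_Qg_i=1$, so $1\le\|g_i\|_Q\le\Lambda^{1/4}$, where $\|\cdot\|_Q$ is the $L^2(Q)$ norm. Hölder's inequality bounds the effect of truncation:

$$\mathrm E_a\big[\|\psi^i\|\,\mathbf 1[\|\psi^i\|>B]\big]\le\Lambda^{1/3}\Big(\mathrm E_Q\|\psi^i\|^2\big/\sqrt B\Big)^{2/3}\le\tau .$$

Hence $\mathrm{dist}(\mathrm E_a\psi^i,V_i)\le2\tau$.

Let $\rho_i$ be the distance from $g_i$ to the span of $\phi^i$, divided by $\|g_i\|_Q$. The span of $\psi^i$ is the span of $\phi^{i-1}$ tensored with all functions of $x_i$. So its distance from $g_i$ is $\rho_{i-1}\|g_i\|_Q$. The projection of $g_i$ onto this span has coefficient vector $\mathrm E_a\psi^i$. By Pythagoras,

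$$\rho_i^2\le\rho_{i-1}^2+4\tau^2 .$$

Since $\rho_0=0$, the vector $c_a=\mathrm E_a\phi$ satisfies $\|g_m-\langle c_a,\phi\rangle\|_Q\le2\sqrt m\,\tau\Lambda^{1/4}=\eta$ and $\|c_a\|\le\|g_m\|_Q$. Cauchy-Schwarz gives the $L_1$ bound. □

Components far from $Q$ may be badly distorted by the truncation. This does no harm. We truncate the two copies separately, so each such component still contributes one positive semidefinite term of rank at most one in Lemma 4.2.

For the next lemma we use a result of Awerbuch and Kleinberg [2008]. Given a linear optimization oracle for a compact set spanning $\mathbb R^r$, one can find in polynomial time $r$ points of the set such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. These points form an *approximate barycentric spanner*. If the set spans a proper subspace, we first find that subspace, by repeatedly optimizing in both directions along a basis orthogonal to the points found so far.

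**Lemma 4.8.** *Given a $\Lambda$-cover of size $N$, a $\zeta$-basis can be computed with probability at least $1-\delta$ in time $\mathrm{poly}(m,n,k,N,\Lambda,1/\theta,1/\zeta,1/\delta)$.*

*Proof.* Set $\eta=\Lambda^{-1}\big(\zeta/(50k^2Nm)\big)^2$, and divide the failure probability equally among the $N+2$ calls below.

Apply Lemma 4.7 to each reference. Let $F$ list all $d\le kN$ resulting functions $Q\phi_j$, and let $w$ be the average of the $d$ distributions $Q(1+\phi_j^2)/2$. Since $|t|\le(1+t^2)/2$, this is a dictionary. Every heavy $a$ has some $y_a\in[-\Lambda,\Lambda]^d$ with $\|R_a-f_{y_a}\|_1\le\eta$.

Apply Lemma 4.2 to $b$ with accuracy $\eta$, and let $\Pi$ be the orthogonal projection onto the resulting subspace. Compute $\hat H$ and $\mathrm{neg}$ by Lemma 4.4(c). Let $K$ be the set of $y\in[-\Lambda,\Lambda]^d$ such that

$$\Big|\sum_xf_y(x)-1\Big|\le\eta,\qquad\mathrm{neg}(y)\le2\eta,\qquad\|(I-\Pi)\hat Hy\|_\infty\le3d\eta .$$

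Optimizing a linear function over $K$ is a linear program of polynomial size. Each heavy $y_a$ belongs to $K$. The first two conditions hold because $f_{y_a}$ is within $\eta$ of a distribution. For the third, Lemma 4.4(a) gives $\|(I-\Pi)\hat Hy_a\|\le\eta+d\eta+\eta$.

The set $\Pi\hat HK$ spans at most $k$ dimensions. Find $y^1,\dots,y^r\in K$, with $r\le k$, whose images form an approximate barycentric spanner of it. Output $q_j=f_{y^j}^\sharp$.

For heavy $a$, there are coefficients $\alpha_{aj}\in[-2,2]$ such that $z=y_a-\sum_j\alpha_{aj}y^j$ satisfies $\Pi\hat Hz=0$. The absolute values of the coefficients defining $z$ sum to at most $3k$. Therefore

$$\|z\|\le3k\Lambda\sqrt d,\qquad\|Hz\|\le3k\big(\eta+3d^{3/2}\eta\big)\le12kd^{3/2}\eta .$$

Lemma 4.4(b) now gives $\|f_z\|_1\le6kd\sqrt{\Lambda\eta}$.

Each $f_{y^j}$ has negative mass at most $3\eta$ and total mass within $\eta$ of one. It is therefore within $7\eta$ of its normalized positive part. By Lemma 4.3, $\|q_j-f_{y^j}\|_1\le21m\eta$. Altogether,

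$$\Big\|R_a-\sum_j\alpha_{aj}q_j\Big\|_1\le\eta+6kd\sqrt{\Lambda\eta}+42km\eta\le\zeta.\qquad\square$$

For a distribution $q$ and a point $x$, define the *forecast along $x$* to be the product distribution

$$Q^x=\bigotimes_iq(\cdot\mid x_{<i}).$$

The next lemma shows that if a multiple of $q$ nearly dominates an unknown product distribution, then a random forecast has a fair chance of being a good reference for it.

**Lemma 4.9.** *Let $R$ be a product distribution and let $M\ge1$. Let $q$ be a distribution whose conditional probabilities $q(x_i\mid x_{<i})$ are all at least $\gamma>0$. If $\|(R-Mq)^+\|_1\le\zeta\le\gamma^2/(32M^2)$, then*

$$\Pr_{x\sim q}\big[\Gamma(R,Q^x)\le16M^2\big]\ge\frac1{16M^3}.$$

*Proof.* Put

$$L_i=\frac{R(x_{\le i})}{q(x_{\le i})},\qquad z_i=\sum_{s\in[n]}\frac{R_i(s)^3}{q(s\mid x_{<i})^2}\ge1 .$$

Then $\Gamma(R,Q^x)=\prod_iz_i$. Define a distribution $\nu$ by $\nu(x_i\mid x_{<i})=R_i(x_i)^3/\big(z_i\,q(x_i\mid x_{<i})^2\big)$. Its prefix probabilities are

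$$\nu(x_{\le i})=\frac{R(x_{\le i})\,L_i^2}{z_1\cdots z_i}.\tag{3}$$

Let $E$ be the event that some $L_i$ exceeds $2M$. Partition $E$ according to the prefix at which this first happens. Each part has $R$-probability at least $2M$ times its $q$-probability. Thus $R(E)\le Mq(E)+\zeta\le R(E)/2+\zeta$, which gives $R(E)\le2\zeta$.

At the first crossing we have $L_i\le2M/\gamma$. So Equation (3) gives $\nu(E)\le(2M/\gamma)^2\cdot2\zeta\le1/4$.

For $x\notin E$, Equation (3) gives $\nu(x)\le4M^2R(x)/\Gamma(R,Q^x)$. The points outside $E$ with $\Gamma(R,Q^x)>16M^2$ therefore have $\nu$-probability at most $1/4$.

The remaining points have $\nu$-probability at least $1/2$. On them, $\nu(x)\le q(x)L_m^3\le8M^3q(x)$. Their $q$-probability is thus at least $1/(16M^3)$. □

We are now ready to prove Theorem 4.6. We may assume $m\ge1$ and $\zeta\le1/(2048k^2m^2n^2)$. Set

$$\Lambda=256k^2n^2,\qquad N=\lceil1024k^3\ln(2mk/\delta)\rceil .$$

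**ALGORITHM 2:** Learning a Basis

Start with the basis consisting of the unique distribution on zero coordinates. For $i=1,\dots,m$:

1. Let $\bar q$ be the average of the current basis on $[n]^{i-1}$. Define $q$ by
$$q(x_j\mid x_{<j})=\Big(1-\frac1{2m}\Big)\bar q(x_j\mid x_{<j})+\frac1{2mn}.$$
2. Draw $N$ points $x$ from $q$. For each, write down the reference $Q^x\otimes\mathrm{Uniform}[n]$.
3. Discard the current basis. Apply Lemma 4.8 to these references and the first $i$ coordinates, with failure probability $\delta/(2m)$.

*Proof of Theorem 4.6.* Suppose that round $i$ starts with a $\zeta$-basis for the first $i-1$ coordinates. We have $q\ge(1-\frac1{2m})^m\bar q\ge\bar q/2$. So $\sum_j\alpha_{aj}q_j\le2k\bar q\le4kq$ pointwise. On these coordinates, every heavy $a$ therefore satisfies $\|(R_a-4kq)^+\|_1\le\zeta$.

Apply Lemma 4.9 with $M=4k$ and $\gamma=1/(2mn)$. Each draw gives $\Gamma(R_a,Q^x)\le256k^2$ with probability at least $1/(1024k^3)$. The new uniform coordinate multiplies $\Gamma$ by at most $n^2$. By the choice of $N$, the references form a $\Lambda$-cover with probability at least $1-\delta/(2m)$. Lemma 4.8 then gives a $\zeta$-basis for the first $i$ coordinates. A union bound over the rounds proves correctness.

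The parameters $N$, $\Lambda$, and $\zeta$ are the same in every round. Each basis is built from explicit product distributions, so the cost of evaluating it does not depend on earlier rounds. The total time is polynomial. □

### 4.4 Assembling the Distribution

*Proof of Theorem 2.3.* We may assume $u\le\ell$. Set

$$\delta=\frac\varepsilon{20},\qquad\xi=\Big(\frac{\varepsilon}{208\,\ell k^3n^u}\Big)^2,\qquad\theta=\frac{\xi}{3k},\qquad\zeta=\frac{\xi}{21}.$$

Let $T_0$ bound the number of samples used by Theorem 4.6 with these parameters, for all $m\le\ell$. First suppose that the singleton set $U$ is known.

*Finding a basis.* Estimate the agreement probabilities well enough that, with probability at least $1-\delta$, Lemma 4.1 gives $\|D-D^\circ\|_1\le\min(\xi/3,\delta/T_0)$. This takes polynomially many tasks.

Order the $m$ groups with the triples first. Let $I_1,I_2,I_3$ list the first, second, and third members of the groups. Under $D^\circ$, the signals of $I_1$ and $I_2$ have the form (2). Given $Z=a$, the signals of $I_3$ are distributed as a prefix of $R_a$.

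Run Algorithm 2 on the signals of $I_1$ and $I_2$. Samples from $D$ and $D^\circ$ can be coupled so that all $T_0$ agree with probability at least $1-\delta$. So we obtain a $\zeta$-basis except with further probability $2\delta$.

*Fitting.* Order the agents as $I_1,I_2,I_3,U$. Let $F$ list the $d\le k^3n^u$ tractable distributions

$$q_j(x_{I_1})\,q_{j'}(x_{I_2})\,q_{j''}(x_{I_3})\,\mathbf 1[x_U=s],\qquad s\in[n]^U,$$

where the third factor is a prefix marginal. With $w$ equal to their average, this is a dictionary.

In $D^\circ$, drop the components that are not heavy, and replace each of the three occurrences of $R_a$ by $\sum_j\alpha_{aj}q_j$. The result is $f_y$ for some $y\in[-8,8]^d$, and

$$\|f_y-D\|_1\le k\theta+\big((1+\zeta)^3-1\big)+\xi/3\le\xi .$$

With failure probability $\delta$, compute $\hat H$ as in Lemma 4.4(c), with accuracy $\xi$ on this cube, and an empirical mean $\hat b$ with $\|\hat b-\mathrm E_Db\|\le\xi$. Let $\hat y$ minimize $\|\hat H\hat y-\hat b\|_\infty$ over the cube. By Lemma 4.4(a), the objective at $y$ is at most $3d\xi$. Hence

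$$\|H(\hat y-y)\|\le6d^{3/2}\xi+2\xi\le8d^{3/2}\xi .$$

Since $\|\hat y-y\|\le16\sqrt d$, Lemma 4.4(b) gives $\|f_{\hat y}-D\|_1\le\xi+\sqrt{128d^2\xi}\le13d\sqrt\xi$. By Lemma 4.3,

$$\|f_{\hat y}^\sharp-D\|_1\le26\,\ell d\sqrt\xi\le\varepsilon/8 .$$

*Unknown singletons.* Run this procedure for each of the at most $(\ell+1)^u$ sets $U$ of size at most $u$, reusing the same data. A run that cannot complete a step returns the uniform distribution. In particular, the algorithm returns a distribution within the time bound on any input.

Choose among the candidates by the minimum-distance rule [Devroye and Lugosi 2001]. For each ordered pair of candidates, take the set on which the first exceeds the second. Estimate the probability of each such set, under $D$ and under each candidate, to within $\kappa=\varepsilon/64$, with total failure probability $\delta$. Select the candidate whose largest estimated discrepancy from $D$ is smallest. The number of tasks needed is logarithmic in the number of candidates.

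If the best candidate has $L_1$ error $e$, then its true discrepancy is at most $e/2$, and that of the selected candidate is at most $e/2+4\kappa$. The two are thus within $2e+8\kappa$ in $L_1$, and the selected error is at most $3e+8\kappa\le\varepsilon/2$.

The total failure probability is at most $5\delta=\varepsilon/4$, and the error never exceeds two. So $\mathrm E\|\hat D-D\|_1\le\varepsilon$. □

**Discussion.** Twins need not be exactly equal. If the true distribution is within $\varepsilon/T$ in $L_1$ of one covered by Theorem 2.3, then coupling the samples shows that the expected error is at most $3\varepsilon$. In particular, every row of every confusion matrix may be perturbed by $\varepsilon/(\ell T)$ in $L_1$.

## 5 CONSEQUENCES AND LIMITS

### 5.1 Inferring Latent Values

For product distributions $R,Q$ on $[n]^\ell$, define

$$h(R,Q)^2=\sum_p\Big(1-\sum_s\sqrt{R_p(s)Q_p(s)}\Big).$$

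Then $h$ is a metric, since it is a multiple of the Euclidean distance between vectors of square roots.

**Theorem 5.1.** *Under the assumptions of Theorem 2.3, learn $\hat D$ with accuracy $\varepsilon/(2t)$, and let $Q^x$ denote its forecasts. Put $\beta=\frac32\ln(8kt/\varepsilon)$. Given $t$ fresh tasks, with probability at least $1-\varepsilon$, each has signals $x$ and latent value $Z$ satisfying $h(C_Z,Q^x)^2\le\beta$.*

*If also $h(C_a,C_{a'})^2>16\beta$ for all $a\ne a'$, then on this event two tasks have the same latent value exactly when their forecasts are within distance $2\sqrt\beta$.*

*Proof.* By a union bound, it suffices to prove the first claim for $t=1$. Let

$$\rho_a(x)=\prod_p\sum_s\sqrt{C^p_a(s)\,\hat D(s\mid x_{<p})}\le e^{-h(C_a,Q^x)^2},$$

with the agents in the order used by $\hat D$. Summing out one coordinate at a time, starting with the last, shows that

$$\sum_x\sqrt{C_a(x)\hat D(x)}\Big/\rho_a(x)\le1,$$

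where terms with zero numerator are omitted. By Markov's inequality, except with probability $\varepsilon/4$, either $\hat D(x)=0$ or $1/\rho_Z(x)\le(4/\varepsilon)\sqrt{C_Z(x)/\hat D(x)}$.

The event $\hat D(x)<D(x)/2$ has probability at most $\mathrm E\|\hat D-D\|_1\le\varepsilon/2$. The event $\pi_Z<\varepsilon/(4k)$ has probability at most $\varepsilon/4$. Outside the three exceptional events, $C_Z(x)\le D(x)/\pi_Z\le8k\hat D(x)/\varepsilon$, and so $1/\rho_Z(x)\le(8k/\varepsilon)^{3/2}$. This proves the first claim. The second follows from the triangle inequality. □

The separation is summed over the crowd, so no single agent or cluster has to distinguish all the latent values.

### 5.2 Gaussian Signals

A Gaussian observation can be split into twins. For identity-covariance mixtures, Diakonikolas and Kane [2020] obtain quasi-polynomial time, and Diakonikolas and Kane [2024] obtain polynomial time when the means lie in a ball of radius $O(\sqrt{\log k})$. Gatmiry et al. [2024] ask whether polynomial time is possible in general. We record the following consequence to show the scope of Theorem 2.3, without claiming priority for it.

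**Corollary 5.2.** *Let $Y$ be a mixture of $k$ Gaussians $N(\mu_a,I_d)$ with $\|\mu_a\|_\infty\le B$, where $B\ge1$. In time $\mathrm{poly}(k,d,B,1/\varepsilon)$, we can construct from samples a generator whose law is within expected $L_1$ distance $\varepsilon$ of that of $Y$.*

*Proof.* Draw an independent $G\sim N(0,I_d)$. Given the component $a$, the vectors $Y+G$ and $Y-G$ are independent with law $N(\mu_a,2I_d)$. Divide $[-B-t,B+t]$ into equal intervals of length at most $\omega$, and assign outlying values to the end intervals. The $2d$ interval indices form a Dawid-Skene crowd with no singletons. Learn their distribution to accuracy $\varepsilon/2$.

To generate a point, sample the indices, choose uniform points in the corresponding intervals, and average the two halves. Discretization contributes error $O(d\omega+de^{-t^2/4})$. Take $\omega$ to be a small multiple of $\varepsilon/d$ and $t=O(\sqrt{\log(2d/\varepsilon)})$. □

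### 5.3 The Need for Twins

The *sparse parity problem of order $u$* is to distinguish, with probability $2/3$, between samples from the uniform distribution on $\{\pm1\}^\ell$ and samples from $2^{-\ell}\big(1+\frac12\prod_{p\in J}x_p\big)$. Here $J$ is an unknown set of size $u$ that contains $1$.

The *sparse parity hypothesis* states that, for some $c_0>0$ and every sufficiently large fixed $u$, this cannot be done in time $O(\ell^{c_0u})$. Its analogue for statistical query algorithms is a theorem [Blum et al. 1994]; see Valiant [2015] for algorithms. Embedding parities in mixtures is standard [Feldman et al. 2008; Chen and Moitra 2019].

**Theorem 5.3.** *Assume the sparse parity hypothesis and let $n=2$. Consider mechanisms with payments in $[-1,1]$ whose expected truthful payment to each agent $p$ is within $\varepsilon$ of $v_p$.*

1. *On crowds with at most $u$ singletons, no such mechanism runs in time $\ell^{o(u)}$ times a function of $(u,k,\varepsilon)$.*
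2. *For every $c$ there is $c'>0$ such that no such mechanism runs in time $(\ell k/\varepsilon)^c$ on all crowds in which every row of every confusion matrix is within $L_1$ distance $\ell^{-c'}$ of $(\frac12,\frac12)$.*

*The same bounds hold for learning $D$ in the sense of Theorem 2.3.*

*Proof.* Multiply each coordinate of each sample by an independent sign with mean $\lambda$. The uniform distribution is unchanged, and it has $v_1=0$. The other distribution becomes $2^{-\ell}\big(1+\frac12\lambda^u\prod_{p\in J}x_p\big)$, which has $v_1=\lambda^u/4$.

The latter is a Dawid-Skene model whose latent value consists of the original bits in $J\setminus\{1\}$, so $k=2^{u-1}$. Every row is within $\lambda$ of uniform. For $\ell\ge u+2$, the agents outside $J$ are twins of one another.

With $\varepsilon=\lambda^u/16$, averaging the payment of agent 1 over $O(\varepsilon^{-2})$ runs distinguishes the two cases. Taking $\lambda=1$ proves the first claim. Taking $\lambda=\ell^{-1/u}$ gives $\varepsilon=1/(16\ell)$ and, for fixed $u$, a distinguisher that runs in time $O(\ell^{2c+3})$. This contradicts the hypothesis once $u$ is large, and proves the second claim with $c'=1/u$.

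A learner yields such a mechanism by Algorithm 1 and the proof of Theorem 3.1. □

## 6 CONCLUSION

Agarwal et al. [2020] used clusters to reduce the number of statistics that a mechanism must estimate. We have shown that clusters also remove the computational obstacle to learning a Dawid-Skene crowd. One nearly exact twin per agent replaces the rank, separation, and diagonal-dominance conditions, and allows every agent to be scored against the entire crowd in polynomial time.

Several questions remain. Can the degree of the polynomial be made small enough for practice? Can the output be a Dawid-Skene model with polynomially many latent values? Finally, Theorem 5.3 leaves room for an algorithm that tolerates twins at distance $\ell^{-c'}$ for every fixed $c'>0$, with an exponent that grows as $c'$ shrinks.
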